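\documentclass[11pt]{iopart}

\usepackage{iopams}
\usepackage{cite}

\newcommand{\gen}{{\bf M}}

\begin{document}

\title[Departure cumulants of the $M/M/1/K$ queue]
{\large Departure statistics of the $M/M/1/K$ queue:
a short proof of the cumulant formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The output of a queue with a finite waiting space is far from Poissonian when the arrival
and service rates are balanced. For the $M/M/1/K$ queue, Bruderer quantified this effect by
closed-form expressions for the long-time growth rates of the first three cumulants of the
number of departures. We give a short, self-contained proof of these expressions for every
$K\geq 1$ and every positive load, the critical load included. Summing the rows of an
eigenvalue equation reduces the problem to one scalar equation, and the formulas follow by
differentiating it three times. The same equation shows that each cumulant rate of order two
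or higher, divided by the mean flow, has a strict local extremum at the critical load.
\end{abstract}

\section{Introduction}

Current fluctuations are a sensitive probe of systems driven out of equilibrium. One of the
smallest systems in which they signal a phase transition is the $M/M/1/K$ queue, which has a
single server and room for $K$ customers. Nazarathy and Weiss~\cite{NW} calculated the
asymptotic variance of its output and found a pronounced dip at equal arrival and service
rates, known as the BRAVO effect. Bruderer~\cite{Bruderer} showed that the anomaly extends to
the third cumulant. The main result of that paper, its Eqs.~(11)--(13), gives the first three
cumulant rates in closed form for arbitrary capacity and load.

The existing derivations pass through sizeable intermediate results. Ref.~\cite{Bruderer}
starts from nine coefficients and coefficient derivatives of a characteristic polynomial.
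These are geometric sums with polynomial weights of degree up to four, which have to be
found, summed and combined. For the variance alone, one may instead evaluate a general sum
formula for birth-death queues~\cite{NW}, or obtain the Drazin inverse of the generator from
mean first-passage times~\cite{HKNT}. Finally, the queue length is the gap between two
excluding particles on a ring of $K+2$ sites. It is thus the limiting case, without
overtaking, of the defect model that Derrida and Evans~\cite{DE} solved by extending the Bethe
ansatz calculation of Derrida and Lebowitz~\cite{DL}. In that solution the cumulants are found
by eliminating auxiliary parameters between series of contour integrals.

We show in this paper that these intermediate results can be dispensed with. The tail sums
of an eigenvector obey the Chebyshev recurrence, and this yields the scalar
equation~\eref{key} in a few lines. The equation contains only one model-dependent function,
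which is essentially the mean flow. The higher cumulants are therefore obtained by
differentiating the mean flow. In this way we prove the formulas of Ref.~\cite{Bruderer},
reproduced as Eqs.~\eref{main}, \eref{us} and~\eref{critical} below, for all $K\geq1$ and all
positive rates, without expanding a determinant, inverting a matrix or evaluating a weighted sum.

The tools are classical. Passing to tail sums is the transformation behind Siegmund
duality~\cite{Siegmund}, and orthogonal polynomials have been used for birth-death processes
at least since Karlin and McGregor~\cite{KM}. What we contribute is the reduction to
Eq.~\eref{key} and the calculation based on it.

\section{Characterizing the departure process}\label{general}

Let $N(t)\in\{0,\ldots,K\}$ be the number of customers in the system, with $K\geq1$. It
increases by one at rate $\lambda>0$ unless $N=K$, and decreases by one at rate $\mu>0$ unless
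$N=0$. We write $\rho=\lambda/\mu$ for the load and $d=K+1$ for the number of states. Let $Q$
count the departures up to time $\tau$ and let $C_k$ be its $k$th cumulant. The quantities to
be calculated are the rates $c_k=\lim_{\tau\to\infty}C_k/\tau$, which we call cumulants for short.

We use the standard description of the $c_k$ by an eigenvalue~\cite{DL}, and recall why it
holds. Each departure multiplies $\rme^{\xi Q}$ by $\rme^\xi$. The vector with components
$\langle\rme^{\xi Q}\delta_{N(\tau),j}\rangle$ therefore evolves under the deformed generator
\begin{equation}\label{deformed}
\gen(\xi)=\left(
\begin{array}{ccccc}
-\lambda & \mu\rme^\xi & & & \\
\lambda & -(\lambda+\mu) & \mu\rme^\xi & & \\
 & \ddots & \ddots & \ddots & \\
 & & \lambda & -(\lambda+\mu) & \mu\rme^\xi \\
 & & & \lambda & -\mu
\end{array}\right),
\end{equation}
whose rows are numbered $0,\ldots,K$. The chain is irreducible, so by the Perron-Frobenius
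theorem zero is a simple eigenvalue of $\gen(0)$ and all other eigenvalues have negative real
part. This eigenvalue and its spectral projection continue analytically to a small complex
disc around $\xi=0$. Calling the eigenvalue $\omega(\xi)$, we have
$\langle\rme^{\xi Q}\rangle=\rme^{\tau\omega(\xi)}[A(\xi)+o(1)]$ uniformly on the disc, with $A$
analytic and $A(0)=1$. Hence $\tau^{-1}\log\langle\rme^{\xi Q}\rangle$ converges to $\omega(\xi)$
uniformly near $\xi=0$, and Cauchy's formula gives
\begin{equation}\label{eigen}
c_k=\omega^{(k)}(0)\qquad k\geq1\,.
\end{equation}
This holds in the steady state and for any other initial distribution.

A change of the time unit multiplies $\lambda$, $\mu$ and all $c_k$ by the same factor, so
that $c_k/\lambda$ depends only on $\rho$ and $K$. We may thus assume $\lambda\mu=1$ and put
\begin{equation}\label{units}
\lambda=\rme^{-\theta},\qquad \mu=\rme^{\theta},\qquad z=\lambda+\mu=2\cosh\theta\,.
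\end{equation}
Then $\rho=\rme^{-2\theta}$, and the critical load $\rho=1$ corresponds to $z=2$.

\section{Cumulants of $M/M/1/K$ queues}\label{proof}

\subsection{Tail sums and the scalar equation}

Let $(v_0,\ldots,v_K)$ be a right eigenvector of $\gen(\xi)$ for $\omega=\omega(\xi)$, and let
$T_j=v_j+\cdots+v_K$, with $T_{K+1}=0$. We add the rows $j,\ldots,K$ of the eigenvalue equation.
The arrival terms telescope and leave
\begin{equation}\label{tails}
\eqalign{
\omega T_j=\lambda(T_{j-1}-T_j)-\mu T_j+\mu\rme^{\xi}T_{j+1}\qquad 1\leq j\leq K\\
\omega T_0=\mu(\rme^\xi-1)T_1\,.}
\end{equation}
In terms of $x=\xi/2$, $y_j=(\mu\rme^{x})^jT_j$ and $Z=\rme^{-x}(z+\omega)$ these equations read
\begin{equation}\label{cheb}
Zy_j=y_{j-1}+y_{j+1}\,,\qquad \omega y_0=2y_1\sinh x\,.
\end{equation}
Since $y_{K+1}=0$, the first equation gives $y_j=y_KU_{K-j}(Z)$. Here the Chebyshev polynomials
are defined by $U_{-1}=0$, $U_0=1$ and $U_{n+1}=ZU_n-U_{n-1}$, so that
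$U_n(2\cosh\theta)=\sinh[(n+1)\theta]/\sinh\theta$. Moreover $y_K\neq0$, because the eigenvector
is not zero.

Now introduce the rational function
\begin{equation}\label{H}
H(z)=z-2\,\frac{U_{K-1}(z)}{U_K(z)}=2\sinh\theta\,\coth(d\theta)\,,
\end{equation}
where the second form follows from the addition formula for $\sinh(d\theta-\theta)$. It is
analytic at every $z\geq2$, since $U_K$ is positive there. For small $x$ the value $Z$ is close
to $z$, and the second of Eqs.~\eref{cheb} becomes $\omega=[Z-H(Z)]\sinh x$. Comparing this
with $\omega=\rme^xZ-z$ we arrive at
\begin{equation}\label{key}
Z\cosh x+H(Z)\sinh x=z\,.
\end{equation}

Let $Z_k$ be the $k$th derivative of $Z$ with respect to $x$ at $x=0$, with $Z_0=z$. From now
on $H$, $H'$ and $H''$ without an argument are evaluated at $z$. The first three derivatives
of Eq.~\eref{key} give
\begin{equation}\label{Zk}
\fl Z_1=-H\,,\qquad Z_2=2HH'-z\,,\qquad Z_3+3Z_1=-H-3H'Z_2-3H^2H''\,.
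\end{equation}
By Eq.~\eref{eigen} and $\omega=\rme^xZ-z$ we also have $2c_1=z+Z_1$, $4c_2=z+2Z_1+Z_2$ and
$8c_3=z+3Z_1+3Z_2+Z_3$. Therefore, at every load,
\begin{equation}\label{cH}
\eqalign{
2c_1=z-H\\
2c_2=H(H'-1)\\
8c_3=z-H+3(1-H')(2HH'-z)-3H^2H''\,.}
\end{equation}
All that remains is to insert the function~\eref{H}.

\subsection{Cumulants away from the critical load}

For $\rho\neq1$ we abbreviate
\begin{equation}\label{abbr}
\fl \Delta=2\sinh\theta=\lambda\frac{1-\rho}{\rho}\,,\qquad
\kappa=\coth\theta=\frac{1+\rho}{1-\rho}\,,\qquad
\sigma=\coth(d\theta)=\frac{1+\rho^d}{1-\rho^d}
\end{equation}
and $D=d(\sigma^2-1)$. The derivatives of $z$, $\Delta$, $\kappa$ and $\sigma$ with respect to
$\theta$ are $\Delta$, $z$, $1-\kappa^2$ and $-D$, respectively. Hence
\begin{equation}\label{Hder}
\fl z=\Delta\kappa\,,\quad H=\Delta\sigma\,,\quad H'=\kappa\sigma-D\,,\quad
\Delta H''=\sigma(1-\kappa^2)+D(2d\sigma-\kappa)\,.
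\end{equation}
Substituting into Eqs.~\eref{cH} and ordering by powers of $d$ we obtain
\begin{equation}\fl\label{compact}
\eqalign{
c_1=\frac{\Delta}{2}(\kappa-\sigma)\\
c_2=\frac{\Delta\sigma}{2}\left[\kappa\sigma-1-d(\sigma^2-1)\right]\\
c_3=c_1-\frac{3\Delta}{8}(\sigma^2-1)
\left[2d^2\sigma(2\sigma^2-1)+d(2\sigma+\kappa-5\kappa\sigma^2)+\sigma(1+\kappa^2)-2\kappa\right].}
\end{equation}
These are the desired closed forms. Written out in powers of $\rho$ (see~\ref{app}), they
become Eqs.~(11) and~(12) of Ref.~\cite{Bruderer}:
\begin{equation}\fl\label{main}
\eqalign{
c_1&=\lambda\,\frac{1-\rho^K}{1-\rho^{K+1}}\\
c_2&=\lambda\,\frac{1+\rho^{K+1}}{(1-\rho^{K+1})^3}
\left[1-(2K+1)(\rho^K-\rho^{K+1})-\rho^{2K+1}\right]\\
c_3&=\frac{\lambda}{(1-\rho)(1-\rho^{K+1})^5}
\Big[(1-\rho)(1-\rho^{5K+4})+u_1(\rho^K+\rho^{4K+5})\\
&\qquad+u_2(\rho^{2K+1}+\rho^{3K+4})+u_3(\rho^{3K+2}+\rho^{2K+3})+u_4(\rho^{4K+3}+\rho^{K+2})\\
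&\qquad+u_5(\rho^{K+1}+\rho^{4K+4})+u_6(\rho^{2K+2}+\rho^{3K+3})\Big]}
\end{equation}
with
\begin{equation}\fl\label{us}
\begin{array}{lll}
u_1=-1-3K-3K^2 & u_2=-8-27K-21K^2 & u_3=-24-51K-21K^2\\
u_4=-14-15K-3K^2 & u_5=9+18K+6K^2 & u_6=38+78K+42K^2\,.
\end{array}
\end{equation}

\subsection{Cumulants at the critical load}

Eqs.~\eref{cH} are regular at $\rho=1$, so there is no need to take a limit in
Eqs.~\eref{main}. We multiply the expression for $H'$ in Eqs.~\eref{Hder} by $\Delta^2=z^2-4$
and find
\begin{equation}\label{riccati}
(z^2-4)(H'-d)=zH-dH^2\,.
\end{equation}
This holds for $z>2$ and hence as an identity of rational functions. By Eq.~\eref{H},
$H(2)=2/d$. The first two derivatives of Eq.~\eref{riccati} at $z=2$ thus read
$4(H'-d)=H-2H'$ and $2(H'-d)+8H''=2H'-2H''-2d(H')^2$, which give
\begin{equation}
H=\frac{2}{d}\,,\qquad H'=\frac{2d^2+1}{3d}\,,\qquad H''=\frac{d}{5}\left[1-(H')^2\right].
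\end{equation}
In particular $3(H'-1)=K(2K+1)/d$, and the last of Eqs.~\eref{cH} becomes
\begin{equation}
\fl 8c_3=\frac{2K}{d}+3(H'-1)\left(2+\frac{4-16H'}{5d}\right)
=\frac{2K}{d}-\frac{2K(2K+1)(K-1)(K-3)}{15d^3}\,.
\end{equation}
Restoring the time unit, we obtain Eq.~(13) of Ref.~\cite{Bruderer},
\begin{equation}\fl\label{critical}
c_1=\lambda\frac{K}{K+1}\,,\quad
c_2=\lambda\frac{K(2K+1)}{3(K+1)^2}\,,\quad
c_3=\lambda\frac{K(6+14K+11K^2-K^3)}{30(K+1)^3}\,.
\end{equation}
This completes the proof.

\section{Higher orders and reciprocal symmetry}

Eq.~\eref{key} also accounts for several qualitative observations of Ref.~\cite{Bruderer}.
Nothing in this section is needed for the proof above. We return to the units $\lambda\mu=1$.

Lagrange's theorem~\cite{WW} states that if $f$ is analytic near $z$, then for $w$ near $z$
and small $t$ the equation $Z=w+tf(Z)$ has a unique solution near $z$, given by
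$Z=w+\sum_{n\geq1}t^n(f^n)^{(n-1)}(w)/n!$. After division by $\cosh x$, Eq.~\eref{key} is of
this form, and so
\begin{equation}\fl\label{lagrange}
\omega=\rme^x\Bigg[w+\sum_{n\geq1}\frac{(-\tanh x)^n}{n!}\,(H^n)^{(n-1)}(w)\Bigg]-z\,,
\qquad w=\frac{z}{\cosh x}\,.
\end{equation}
Thus each $c_k$ is a polynomial in $z,H,\ldots,H^{(k-1)}$ whose coefficients do not depend on
$K$. In particular it is a rational function of $z=\rho^{1/2}+\rho^{-1/2}$. Ratios of cumulants
are consequently invariant under $\rho\to1/\rho$, which is the reciprocal symmetry of
Ref.~\cite{Bruderer}.

Next, for every $K\geq1$ and $k\geq2$ the ratio $c_k/c_1$ has a strict local extremum at
$\rho=1$. To see this, note that $H$ has a simple pole at $z_*=2\cos(\pi/d)$, where $U_K$ has
a simple zero and $U_{K-1}=1$. Since $w-z=O(x^2)$, Eq.~\eref{lagrange} expresses $2^kc_k$ as
$(-1)^k(H^k)^{(k-1)}$ plus a linear combination of $z$ and of terms $z^m(H^n)^{(n-1+m)}$ with
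$1\leq n<k$ and $n+2m\leq k$. The first term has a pole of order $2k-1$ at $z_*$, whereas the
others have poles of order at most $2n-1+m<2k-1$. Hence $c_k/c_1$ has a pole of order $2k-2$
and is not constant. Being rational and regular at $z=2$, it is strictly monotonic on some
interval $[2,2+\epsilon]$. The claim follows because $z$ has its strict minimum at $\rho=1$.

For fixed $\rho\neq1$ the cumulants become Poissonian as $K\to\infty$. Indeed, by
Eq.~\eref{H}, $H$ converges to $\sqrt{z^2-4}$ uniformly in a complex neighbourhood of $z>2$,
and so its derivatives converge too. With this limiting function Eq.~\eref{key} is solved by
$Z=2\cosh(|\theta|-x)$, which gives $\omega=\rme^{-|\theta|}(\rme^\xi-1)$. Therefore
$c_k\to\min(\lambda,\mu)$ for each $k$.

Finally, consider the oscillation of the third cumulant. As $K\to\infty$, the quantity
$c_3/(dc_1)$ tends to $0$ at any fixed load $\rho_0<1$, and to $-1/30$ at $\rho=1$. At the
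intermediate load $\rho=\rme^{-2/d}$ we have $\sigma=\coth1$, $\kappa/d\to1$ and $d\Delta\to2$,
so that Eqs.~\eref{compact} give
\begin{equation}
\frac{c_3}{dc_1}\to-\frac34(\sigma^2-1)(4\sigma^3-5\sigma^2-\sigma+1)=-0.066\ldots<-\frac{1}{30}\,.
\end{equation}
For all sufficiently large $K$ the ratio $c_3/c_1$ therefore has a local minimum in
$(\rho_0,1)$ and, by symmetry, a second one in $(1,1/\rho_0)$.

\section{Conclusions}

The long-time departure cumulants of the $M/M/1/K$ queue are all determined by the scalar
equation~\eref{key}. Three differentiations give Eqs.~\eref{cH}, which contain the formulas of
Ref.~\cite{Bruderer} both at and away from the critical load. Since $H=z-2c_1$, the
dependence of the mean flow on the load already fixes the fluctuations of every order.

Bruderer conjectured that the higher cumulants oscillate as well. We have shown that each of
them, divided by the mean flow, has a strict local extremum at the critical load, but we have
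not determined how many further extrema there are. The argument also relies on constant rates.
It does not cover the queues with discouragement or several servers that were studied
numerically in Ref.~\cite{Bruderer}.

\appendix

\section{Coefficients of the expanded formulas}\label{app}

We check that Eqs.~\eref{compact} and~\eref{main} agree. With $r=\rho^d$, Eqs.~\eref{abbr} give
\begin{equation}
\fl \kappa-\sigma=\frac{2(\rho-r)}{(1-\rho)(1-r)}\,,\quad
\kappa\sigma-1=\frac{2(\rho+r)}{(1-\rho)(1-r)}\,,\quad
\sigma^2-1=\frac{4r}{(1-r)^2}\,.
\end{equation}
Hence $c_1=\lambda(1-\rho^K)/(1-r)$ and
\begin{equation}
c_2=\lambda\frac{1+r}{(1-r)^3}\left[(1+\rho^K)(1-r)-2d(\rho^K-r)\right],
\end{equation}
as required. Let $B$ be the square bracket in the last of Eqs.~\eref{compact}, and let
$a=(1-\rho)^2/\rho$. The quantity $R=(1-\rho)(1-r)^5c_3/\lambda$ is then
\begin{equation}
R=(1+r-r/\rho-\rho)(1-r)^4-\frac32\,r(1-r)^3aB\,.
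\end{equation}
The dependence on $\kappa$ is removed by $a=\rho^{-1}-2+\rho$, $a\kappa=\rho^{-1}-\rho$ and
$a(1+\kappa^2)=2(\rho^{-1}+\rho)$. Writing $[b_0,b_1,b_2,b_3]$ for the polynomial
$b_0+b_1r+b_2r^2+b_3r^3$, we remove the dependence on $\sigma$ by
\begin{equation}\fl
\begin{array}{ll}
(1-r)^3\sigma(2\sigma^2-1)=[1,7,7,1]\qquad & (1-r)^3\sigma=[1,-1,-1,1]\\
(1-r)^3(5\sigma^2-1)=[4,8,-8,-4]\qquad & (1-r)^3=[1,-3,3,-1]\,.
\end{array}
\end{equation}
This gives $R=\rho^{-1}R_-+R_0+\rho R_+$ with
\begin{equation}\fl
\eqalign{
R_-&=-r(1-r)^4-3r\left(d^2[1,7,7,1]+d[-1,-5,3,3]+[0,2,-4,2]\right)\\
&=u_1r+u_2r^2+u_3r^3+u_4r^4-r^5\\
R_0&=(1+r)(1-r)^4+6r\left(d^2[1,7,7,1]+d[1,-1,-1,1]\right)\\
&=1+u_5r+u_6r^2+u_6r^3+u_5r^4+r^5\\
R_+&=-(1-r)^4-3r\left(d^2[1,7,7,1]+d[3,3,-5,-1]+[2,-4,2,0]\right)\\
&=-1+u_4r+u_3r^2+u_2r^3+u_1r^4\,,}
\end{equation}
where
\begin{equation}\fl
\begin{array}{lll}
u_1=-1+3d-3d^2\quad & u_2=-2+15d-21d^2\quad & u_3=6-9d-21d^2\\
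u_4=-2-9d-3d^2 & u_5=-3+6d+6d^2 & u_6=2-6d+42d^2\,.
\end{array}
\end{equation}
For $d=K+1$ these are the coefficients~\eref{us}, and $R$ is the square bracket in the last of
Eqs.~\eref{main}.

\end{document}
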